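\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\I}{\mathcal I}
\newcommand{\C}{\mathcal C}
\renewcommand{\O}{\mathcal O}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\mB}{\mathbf B}
\newcommand{\mI}{\mathbf I}
\newcommand{\mM}{\mathbf M}
\newcommand{\mP}{\mathbf P}
\newcommand{\mQ}{\mathbf Q}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Distribution-Free Subspace Clustering\\ via Whitening and Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subspace clustering without a probabilistic model for the data, using an algorithm that alternates between whitening the points and thresholding their correlations. Take $L$ subspaces of dimension $d$ whose pairwise intersections have dimension below $(1-\delta)d$, for a fixed $\delta>0$, each containing $n$ points in general position. If $n\geq d^{C\log L}$, with $C$ depending only on $\delta$, the algorithm recovers all subspaces exactly, whatever the angles between them. Its running time is $(dL)^{O(\log L)}$ times a polynomial in the input size. To our knowledge, earlier methods of this generality are exponential in $L$ or in $d$. Under quantitative spread and separation conditions, most points are still clustered correctly after adversarial noise or erasures of small constant energy. Finally, for every fixed $h$, the algorithm finds a $d$-dimensional subspace of $\R^m$ in polynomial time from an inlier fraction of about $(d/m)^h$, provided that the data are in general position and there are at least a constant times $d^h$ inliers. The previous guarantee for such data required the fraction $d/m$.
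\end{abstract}

\section{Introduction}

Let $\X=\X_1\cup\dots\cup\X_L\cup\O$ consist of $N$ points in $\R^m$, where $\X_l$ lies in, or close to, an unknown $d$-dimensional subspace $S_l$, and $\O$ is a set of outliers. Subspace clustering asks for the subspaces and for the partition of $\X$; see \cite{vidal} for a survey.

Heckel and B\"olcskei \cite{hb,hb2} showed that a very simple operation goes a long way. Their thresholding based subspace clustering (TSC) algorithm connects each point to the points most correlated with it. Their analysis, like that of sparse subspace clustering \cite{ssc} by Soltanolkotabi and Cand\`es \cite{sc}, needs the points to be well distributed in their subspaces and the affinities between the subspaces to be small. Later work dispenses with small affinities, but keeps a model for the data. The points are Gaussian \cite{abbks,psd}, or have certifiable moment bounds \cite{bk}, or the instance satisfies a non-degeneracy condition that is verified after a random perturbation \cite{cgkms}.

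Neither angles nor distributions matter for identifiability: enough points in general position determine their subspaces. Algorithms that assume only general position are efficient when the subspaces are independent\footnote{That is, $\dim(S_1+\dots+S_L)=Ld$, which forces $L\leq m/d$. Subspaces whose pairwise intersections are trivial are called disjoint. There can be any number of those as soon as $m\geq 2d$.} \cite{ck,ssc}. Already for disjoint subspaces, the methods we know of are exponential. Generalized PCA \cite{gpca} fits polynomials of degree $L$, while RANSAC \cite{ransac} and $\ell_0$-minimization \cite{l0} search over $d$-tuples of points.

Outlier detection is in a similar state. Hardt and Moitra \cite{hm} recover a single subspace from data in general position if the fraction of inliers exceeds $d/m$; see also \cite{zhang,ml}. For unrestricted data, they show that going below this fraction is as hard as Small Set Expansion. Smaller fractions have been reached for random data \cite{hb,sc,dpcp}. Bhaskara, Chen, Perreault, and Vijayaraghavan \cite{bcpv} reach the order $(d/m)^h$, for any fixed $h$, for randomly perturbed data.

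{\bf Contributions:}
We show that thresholding correlations makes progress on \emph{every} data set, provided that the points are suitably whitened first. Either the whitening exposes a low-dimensional subspace close to many inliers, or the neighborhood of some inlier has a larger proportion of inliers than the data set itself. Iterating gives a guarantee with no assumption on angles, distributions, or general position (Thm.~\ref{thm:main}). We draw three conclusions from it.

First, disjoint subspaces, and subspaces that share any fixed fraction less than one of their dimensions, can be recovered exactly in quasi-polynomial time from quasi-polynomially many points in general position (Thm.~\ref{thm:exact}). Second, if the points are spread out and the affinities are bounded away from one, adversarial noise and erasures of small constant energy are tolerated (Thm.~\ref{thm:noise}). Third, the inlier fraction $(d/m)^h$ of \cite{bcpv} needs no random perturbation. General position and on the order of $d^h$ inliers suffice (Thm.~\ref{thm:out}). The price of this generality is that we need many more points, and much more computation, than TSC needs in its random model.

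The ingredients have precedents. The thresholding step is that of \cite{hb}. The whitening is a regularized form \cite{cwh} of Tyler's estimator \cite{tyler}, or of Forster's transform \cite{forster}, which also underlies \cite{hm,zhang}. We compute it by adjusting leverage scores one at a time, in the spirit of \cite{clmmps}. Rahmani and Li \cite{rl} use whitened correlations, in a single pass, to detect outliers. Our key inequality is a version of the Welch bound \cite{welch}. Passing repeatedly to the neighborhoods of guessed members of a hidden set is an idea from the densest subgraph algorithm of \cite{bccfv}, and related reweightings by linear forms appear in \cite{bks}.

{\bf Notation:} Vectors and matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The orthogonal projector onto a subspace $T$ is $\mP_T$, and $\dist(\vx,T)=\|\vx-\mP_T\vx\|$. Logarithms are natural. We identify a set of indices with the corresponding data points.

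\section{The IWT algorithm}

The iterated whitening and thresholding (IWT) algorithm takes points $\vx_1,\dots,\vx_N$ of norm at most one, which can be arranged by scaling. Its parameters are the dimension $d$, an integer $D\geq d$, a noise level $\sigma\in(0,1]$, an accuracy $\eta\in(0,1/12)$, a number of rounds $h\geq1$, and a number of anchors $p$ with $1\leq p\leq 1+\eta d$. Put $\kappa=(1-\eta)(D+1)$. A \emph{run} starts from $\Y=\{1,\dots,N\}$ and carries out the following steps $h$ times, stopping early if $\Y$ becomes empty.

{\bf Step 1:} Set $w_i=1/2$ for $i\in\Y$, and maintain the matrix
\[
\mQ=\Big(\mI+\frac{\kappa}{|\Y|}\sum_{i\in\Y}w_i\vx_i\vx_i^T\Big)^{-1}.
\]
As long as some $i\in\Y$ has $w_i(\vx_i^T\mQ\vx_i+\sigma^2)<1-\eta$, divide this $w_i$ by $1-\eta$. The whitened points are $\vy_i=\sqrt{w_i}\,\mQ^{1/2}\vx_i$.

{\bf Step 2:} Report the \emph{core} $\C=\{i\in\Y\colon \vx_i^T\mQ\vx_i\leq\sigma^2/\eta\}$, together with the span $T$ of the eigenvectors of $\mQ$ whose eigenvalues are at most $\eta$.

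{\bf Step 3:} Draw anchors $j_1,\dots,j_p$ from $\Y$ and a threshold $\tau$ from $[0,1]$, all independently and uniformly. Let $\mB_0=\mI$ and $\mB_t=\mB_{t-1}-\mB_{t-1}\vy_{j_t}\vy_{j_t}^T\mB_{t-1}$. Replace $\Y$ by
\[
\Y'=\{i\in\Y\colon \vy_i^T(\mI-\mB_p)\vy_i\geq\tau\}.
\]

The main case is $p=1$. Step 3 then keeps the points with $\langle\vy_i,\vy_{j_1}\rangle^2\geq\tau$, which form a TSC neighborhood of the anchor among the whitened points.

{\bf Assumptions for performance analysis:}
The subspaces have a common known dimension $d$. Where the cluster size $n$ or other parameters of a theorem are used by the algorithm, they are known as well; $L$ need not be. Running times count arithmetic operations and eigendecompositions. By Lemma~\ref{lem:white} below, a run takes time polynomial in $N$, $m$, $h$, $1/\eta$, and $\log(1/\sigma)$. All probabilities in the theorems refer to the algorithm's own random choices. Proofs are in the appendices.

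{\bf Choice of parameters:}
The analysis is governed by
\[
g=(1-12\eta)\frac{D+1}{d}\qquad\text{and}\qquad\lambda=\frac{\eta p}{2d},
\]
and we assume $g>1$ throughout. A successful round multiplies the proportion of inliers by at least $g$ and retains at least a fraction $\lambda$ of them. A larger $p$ therefore saves data, but makes success less likely. For $\delta\in(0,1)$, the \emph{standard choice} is $D=\lfloor(1+\delta)d\rfloor$ and $\eta=\delta/25$. It gives $g\geq(1+\delta)(1-12\delta/25)>1$. A \emph{batch} consists of
\[
R=\big\lceil 2e^{p}\,(g^{hp}/\lambda)^{h-1}\log N\big\rceil
\]
independent runs.

\section{Arbitrary data}

We begin with the guarantee from which the others follow.

\begin{theorem}\label{thm:main}
Every pair $(\C,T)$ reported by IWT satisfies $\dim T\leq D$ and $\dist(\vx_i,T)\leq\sigma/\eta$ for all $i\in\C$. Suppose that $\I$ is a set of $n$ data points within distance $\sigma$ of some $d$-dimensional subspace. If
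\[
N\leq g^hn,
\]
then, with probability at least $\big(\lambda(n/N)^p\big)^{h-1}$, a run reports a core that contains at least $\eta\lambda^{h-1}n$ points of $\I$.
\end{theorem}

Both $\I$ and the remaining points may be chosen by an adversary, and the ambient dimension does not enter the bounds. With the standard choice, the dimension grows by the factor $1+\delta$ and the distance by the factor $25/\delta$. What is lost is coverage, since only a fraction $\eta\lambda^{h-1}$ of $\I$ is guaranteed to be found. For points in general position this loss is harmless, because any $d$ of them span their subspace.

\section{Deterministic subspaces and deterministic points}

In this section and in Sec.~\ref{sec:out} the data are noiseless, and $\sigma$ only serves as a regularization parameter. Let $\Delta$ be the least singular value of any matrix whose columns are linearly independent data points. We take
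\begin{equation}\label{eq:sigma}
0<\sigma<\eta\Delta/\sqrt{D+1}.
\end{equation}
Small angles and ill-conditioned clusters thus affect only the running time, and only through $\log(1/\Delta)$. For rational data this quantity is bounded by a polynomial in the bit length of the input.

To cluster, we perform one batch. From each nonempty core we draw $d$ points uniformly with replacement, and we keep their span if it contains at least $n$ data points.

\begin{theorem}\label{thm:exact}
Let $\X_l\subset S_l$ and $|\X_l|\geq n$ for all $l$. Suppose that
\begin{itemize}
\item[i.] any $d$ points of the same set $\X_l$ are linearly independent,
\item[ii.] $\dim(S_k+S_l)>D$ for all $k\neq l$,
\item[iii.] no subspace of dimension at most $D$ contains more than $D$ outliers.
\end{itemize}
If \eqref{eq:sigma} holds and
\begin{equation}\label{eq:exact}
N\leq g^hn,\qquad n\geq (Ld+D)\,\lambda^{-h},
\end{equation}
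then, with probability at least $1-1/N$, the subspaces kept are exactly $S_1,\dots,S_L$.
\end{theorem}

Testing membership then labels the points and identifies the outliers, except for points that happen to lie in a subspace other than their own. Conditions i and iii hold almost surely for points drawn independently from arbitrary densities on the $S_l$ and on $\R^m$, if $m>D$.

To interpret \eqref{eq:exact}, let $d,L\geq2$ and $N\leq2Ln$, and take $p=1$ and the standard choice with $\delta$ fixed. Condition ii then reads $\dim(S_k\cap S_l)<(1-\delta)d$, and $h=O(\log L)$ rounds suffice. Hence $n\geq d^{C\log L}$ points per subspace are enough, where $C=C(\delta)$, and $R=(dL)^{O(\log L)}\log N$. If $L$ is at most polynomial in $d$, then $R$ is polynomial in $N$. All disjoint arrangements are covered, including those with $m=2d$ and those whose affinities are arbitrarily close to one. By comparison, \cite[Thm.~2]{hb} requires uniformly random points and affinities at most $1/(13\log N)$.

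We do not know whether the exponent $\log L$ is necessary. The following observation is evidence for it, though not a lower bound. Take $L=2^a$ distinct hyperplanes in $\R^{a+1}$, each with an arbitrary density, and replace every sample $\vx$ by $\vx^{\otimes a}$. The hyperplanes become subspaces of dimension $d=\binom{2a-1}{a}$ that intersect in dimension $\binom{2a-2}{a}<d/2$, and condition i holds almost surely. A method using $d^{o(\log L)}$ points and operations would therefore cluster the hyperplanes in time $L^{o(a)}$. Both RANSAC and generalized PCA take time $L^{\Theta(a)}$ on this problem.

\section{Noise and erasures}

We now allow each point of $\X_l$ to be at distance up to $\sigma$ from $S_l$. This includes erasures. If the entries of a point are at most $K/\sqrt m$ in magnitude, then setting any $s\leq\sigma^2m/K^2$ of them to zero moves it by at most $\sigma$. The erased positions may be unknown and may depend on all the data. The three conditions of Thm.~\ref{thm:exact} are replaced by quantitative versions.

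\begin{theorem}\label{thm:noise}
Let $\delta\in(0,1/6]$, $\zeta\in(0,1/2)$, and $\omega,\theta\in(0,1]$, and take the standard choice of $D$ and $\eta$. Let each $\X_l$ consist of $n$ points within distance $\sigma$ of $S_l$. Choose $h$ with $N\leq\zeta g^hn$, and put $\beta=\zeta^2\eta\lambda^{h-1}n/N$. Suppose that
\begin{itemize}
\item[i.] no subspace of dimension at most $(1-\delta)d$ is within distance $\omega$ of more than $\beta n$ points of the same set $\X_l$,
\item[ii.] for $k\neq l$, at least $6\delta d$ principal angles between $S_k$ and $S_l$ have sine at least $\theta$,
\item[iii.] no subspace of dimension at most $D$ is within distance $\omega$ of more than $\beta n$ outliers.
\end{itemize}
If
\[
\sigma<\delta\omega\theta/600,
\]
then at most $N$ batches and polynomial-time post-processing yield, with probability at least $1-1/N$, exactly $L$ disjoint clusters with the following properties. Up to relabeling, the $l$th cluster contains at least $(1-2\zeta)n$ points of $\X_l$, and all clusters together contain at most $\zeta n$ outliers.
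\end{theorem}

The squared affinity of \cite{hb,sc} is the mean squared cosine of the principal angles. If it is at most $1-12\delta$, then condition ii holds with $\theta=\sqrt{6\delta}$. Any fixed affinity below one is therefore allowed.

Condition i is much weaker than uniformity. Suppose the uncorrupted points of $\X_l$ are drawn independently from a distribution on the unit sphere of $S_l$ whose density is at most $K^d$ times the uniform one. The $2\omega$-neighborhood of a subspace of dimension at most $(1-\delta)d$ then has probability at most $K^d(4e\omega^2/\delta)^{\delta d/2}$, by \cite[Lem.~2.2]{dg}. This is at most $e^{-d}$ for a constant $\omega=\omega(K,\delta)$. These neighborhoods are defined by quadratic inequalities on $S_l$ and so have VC dimension $O(d^2)$. Thus condition i holds with high probability if $\beta\geq2e^{-d}$ and $n\geq C(d^2+\log N)/\beta^2$. For $p=1$, fixed $\delta$ and $\zeta$, and $N\leq2Ln$, we can take $\beta=d^{-O(\log L)}$. The tolerated noise level is then a constant. For points with entries $O(1/\sqrt m)$, so is the tolerated fraction of erased entries.

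\section{Detection of outliers}\label{sec:out}

Finally, we turn to the setting of Hardt and Moitra \cite{hm}, in which there is one subspace and the data are constrained only by general position. We take $D=m-1$, so that $g=(1-12\eta)m/d$. We perform one batch, look for a linearly dependent core, and return the span of a minimal dependent subset of it.

\begin{theorem}\label{thm:out}
Let $\X=\X_1\cup\O$ with $\X_1\subset S_1$ and $|\X_1|=n$. Suppose that every set of at most $m$ data points, of which at most $d$ belong to $\X_1$, is linearly independent. If \eqref{eq:sigma} holds and
\[
\frac nN\geq\Big(\frac{d}{(1-12\eta)m}\Big)^{h},\qquad
n\geq\frac{d+1}{\eta}\Big(\frac{2d}{\eta p}\Big)^{h-1},
\]
then, with probability at least $1-1/N$, the subspace returned is $S_1$. The data points outside it are exactly the outliers.
\end{theorem}

For $h=1$ this is the condition of \cite{hm}, up to the slack $\eta$. For $p=1$, each further round lowers the admissible inlier fraction by about $d/m$ and multiplies the required number of inliers by $2d/\eta$. The time is polynomial for fixed $h$ and $\eta$. The algorithm can then also be made deterministic, since Step 3 has at most $N^2$ nonempty outcomes. In particular, if $d/m$ is bounded away from one, \emph{every} constant inlier fraction can be handled in polynomial time, given polynomially many inliers. This is consistent with the hardness result of \cite{hm}, whose instances are not required to be in general position.

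More anchors reduce the number of inliers needed. Keep $d/m$ bounded away from one and the inlier fraction constant, and let $n\geq d^{1+\gamma}$ for a fixed $\gamma\in(0,1)$. For large $d$ the theorem applies with $p=\lceil d^{1-\gamma/h}\rceil$. It then uses $\exp(O(d^{1-\gamma/h}))\log N$ runs, where RANSAC needs $\exp(\Theta(d))$ trials.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

The first lemma describes the whitening and proves the first assertion of the theorem.

\begin{lemma}\label{lem:white}
Step 1 ends after at most $|\Y|\eta^{-1}\log(2/\sigma^2)$ updates. At that point,
\begin{equation}\label{eq:white}
1-\eta\leq\|\vy_i\|^2+w_i\sigma^2\leq1\quad(i\in\Y),\qquad
\frac1{|\Y|}\sum_{i\in\Y}\vy_i\vy_i^T=\frac{\mI-\mQ}{\kappa}\preceq\frac{\mI}{\kappa}.
\end{equation}
Moreover, $\dim T\leq D$, and $\dist(\vx_i,T)\leq\sigma/\eta$ for $i\in\C$.
\end{lemma}

\begin{proof}
We always have $\mathbf 0\prec\mQ\preceq\mI$, and increasing a weight can only decrease $\mQ$. The numbers $\ell_i=w_i(\vx_i^T\mQ\vx_i+\sigma^2)$ are initially at most one. An update of $w_i$ occurs only if $\ell_i<1-\eta$. It multiplies $\ell_i$ by at most $1/(1-\eta)$ and increases no other $\ell_j$. Hence $\ell_i\leq1$, and so $w_i\leq\sigma^{-2}$, at all times. Each update raises $\log w_i$ by at least $\eta$, which bounds the number of updates.

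The first part of \eqref{eq:white} holds because $\ell_i=\|\vy_i\|^2+w_i\sigma^2$. The average in the second part equals $\mQ^{1/2}(\mQ^{-1}-\mI)\mQ^{1/2}/\kappa$, by the definition of $\mQ$. Taking traces and using $\|\vy_i\|<1$ gives
\[
(1-\eta)\dim T\leq\tr(\mI-\mQ)<\kappa=(1-\eta)(D+1),
\]
so $\dim T\leq D$. The last claim follows from $\vx^T\mQ\vx\geq\eta\dist(\vx,T)^2$.
\end{proof}

The second lemma shows that thresholding helps whenever the core misses most inliers.

\begin{lemma}\label{lem:gain}
Let $\I\subset\Y$ be a nonempty set of points within distance $\sigma$ of a $d$-dimensional subspace $S$, and suppose that $|\I\cap\C|<\eta|\I|$. Conditionally on all anchors lying in $\I$, with probability at least $\lambda$,
\begin{equation}\label{eq:gain}
\frac{|\I\cap\Y'|}{|\I|}\geq g\,\frac{|\Y'|}{|\Y|}+\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Under the conditioning, the anchors are independent and uniform on $\I$. We have
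\[
\mB_t=\mB_{t-1}^{1/2}(\mI-\vv\vv^T)\mB_{t-1}^{1/2},\qquad \vv=\mB_{t-1}^{1/2}\vy_{j_t}.
\]
Since $\|\vy_{j_t}\|\leq1$, induction gives $\mathbf 0\preceq\mB_t\preceq\mB_{t-1}\preceq\mI$ and $\tr(\mI-\mB_t)\leq t$. The scores $z_i=\vy_i^T(\mI-\mB_p)\vy_i$ therefore lie in $[0,1]$. By \eqref{eq:white},
\begin{equation}\label{eq:all}
\frac{g}{|\Y|}\sum_{i\in\Y}z_i\leq\frac{gp}{\kappa}=\frac{1-12\eta}{1-\eta}\cdot\frac pd\leq(1-11\eta)\frac pd .
\end{equation}

We next bound the mean score on $\I$ from below. Put
\[
\mM=\frac1{|\I|}\sum_{i\in\I}\vy_i\vy_i^T,\qquad u_t=\tr\big((\mI-\mB_t)\mM\big).
\]
Then $0=u_0\leq u_1\leq\dots\leq u_p$, and $u_p$ is the mean score on $\I$. Fix the first $t-1$ anchors, write $\mB=\mB_{t-1}$, and let $\mP$ be the orthogonal projector onto $\mB^{1/2}\mQ^{1/2}S$. Its rank is at most $d$.

Let $i\in\I\setminus\C$. Then $\sigma^2<\eta\,\vx_i^T\mQ\vx_i$, so $w_i\sigma^2\leq\eta\|\vy_i\|^2\leq\eta$, and \eqref{eq:white} gives $\|\vy_i\|^2\geq1-2\eta$. As $\mB^{1/2}\mQ^{1/2}$ is a contraction, the squared distance of $\mB^{1/2}\vy_i$ from the range of $\mP$ is at most $w_i\sigma^2\leq\eta$. Consequently,
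\[
\|\mP\mB^{1/2}\vy_i\|^2\geq\vy_i^T\mB\vy_i-\eta\geq1-3\eta-\vy_i^T(\mI-\mB)\vy_i .
\]
For $i\in\I\cap\C$ we use the trivial lower bound $-\vy_i^T(\mI-\mB)\vy_i$. Averaging over $\I$ yields
\[
\xi:=\tr\big(\mP\mB^{1/2}\mM\mB^{1/2}\big)\geq(1-\eta)(1-3\eta)-u_{t-1}\geq1-4\eta-u_{t-1}.
\]
Now average over $j_t$. The Cauchy--Schwarz inequality and $\xi^2\geq2\xi-1$ give
\[
\E[u_t-u_{t-1}\mid j_1,\dots,j_{t-1}]=\tr(\mB\mM\mB\mM)=\|\mB^{1/2}\mM\mB^{1/2}\|_F^2\geq\frac{\xi^2}{d}\geq\frac{1-8\eta-2u_{t-1}}{d}.
\]
We sum over $t$ and use $\sum_{t=1}^pu_{t-1}\leq(p-1)u_p\leq\eta d\,u_p$ to obtain
\begin{equation}\label{eq:in}
\E u_p\geq\frac{1-8\eta}{1+2\eta}\cdot\frac pd\geq(1-10\eta)\frac pd .
\end{equation}

Given the anchors, point $i$ belongs to $\Y'$ with probability $z_i$. By \eqref{eq:all} and \eqref{eq:in}, the random variable $Z=|\I\cap\Y'|/|\I|-g|\Y'|/|\Y|$ has mean at least $\eta p/d=2\lambda$. Since $Z\leq1$, we also have $\E Z\leq\lambda+\mathbb P(Z\geq\lambda)$. Hence $\mathbb P(Z\geq\lambda)\geq\lambda$.
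\end{proof}

To finish the proof, let $\Y_t$ be the current set after $t$ rounds, and let $\I_t=\I\cap\Y_t$. Call $\Y_t$ \emph{good} if
\[
|\I_t|\geq\lambda^tn\qquad\text{and}\qquad|\I_t|/|\Y_t|\geq g^tn/N .
\]
The set $\Y_0$ is good. Suppose that $\Y_t$ is good, with $t\leq h-1$. If its core contains at least $\eta|\I_t|$ points of $\I$, the run has succeeded.

Otherwise Lemma~\ref{lem:gain} applies to $\I_t$. All anchors lie in $\I_t$ with probability at least $(n/N)^p$, so \eqref{eq:gain} holds with probability at least $\lambda(n/N)^p$. In that event,
\[
|\I_{t+1}|\geq\lambda|\I_t|\qquad\text{and}\qquad|\I_{t+1}|/|\Y_{t+1}|>g\,|\I_t|/|\Y_t|,
\]
so $\Y_{t+1}$ is good. For $t=h-1$ this second case cannot occur, because it would produce, with positive probability, a proportion larger than $g^hn/N\geq1$. At most $h-1$ such events are therefore needed for success, which gives the stated probability. \qed

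\section{Proofs of Theorems~\ref{thm:exact} and \ref{thm:out}}

Under \eqref{eq:sigma}, \emph{every core spans a subspace of dimension at most $D$}. Indeed, suppose a core contained $D+1$ linearly independent points. Projecting them onto $T$ changes the matrix they form by at most $\sqrt{D+1}\,\sigma/\eta<\Delta$ in Frobenius norm and reduces its rank. This contradicts the definition of $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By condition i, a subspace that does not contain $S_k$ contains at most $d-1$ points of $\X_k$. A subspace of dimension at most $d$ other than $S_1,\dots,S_L$ thus contains at most $L(d-1)+D<n$ data points, and is never kept.

Fix $l$. By Thm.~\ref{thm:main}, with probability at least $(\lambda g^{-hp})^{h-1}$ a run reports a core with $n'$ points of $\X_l$, where
\[
n'\geq\eta\lambda^{h-1}n\geq(Ld+D)\,\eta/\lambda=2d(Ld+D)/p .
\]
Since $p\leq d$, we have $n'\geq d$, so the span of this core contains $S_l$. By condition ii it contains no other $S_k$. The core therefore has at most $(L-1)d+D$ points outside $\X_l$. Each of the $d$ draws produces a new point of $\X_l$ with conditional probability at least $1-(Ld+D)/n'\geq1-p/(2d)$. All of them do so with probability at least $(1-p/(2d))^d\geq e^{-p}$, and then $S_l$ is kept.

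By the choice of $R$, a batch misses $S_l$ with probability at most $N^{-2}$. A union bound over $l$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:out}]
The two displayed conditions say that $N\leq g^hn$ and $\eta\lambda^{h-1}n\geq d+1$. By Thm.~\ref{thm:main}, with probability at least $1-N^{-2}$ some core in the batch contains $d+1$ points of $\X_1$, and is therefore dependent.

Consider a minimal dependent subset of any core. It has at most $D+1=m$ elements, so by hypothesis it includes $d+1$ points of $\X_1$. These are already dependent, so they form the whole subset. They span $S_1$, because any $d$ of them are independent. Finally, an outlier lying in $S_1$ would form a dependent set with $d$ points of $\X_1$, contrary to the hypothesis.
\end{proof}

\section{Proof of Theorem~\ref{thm:noise}}

Put $r=\sigma/\eta$, $\rho=4r/\omega$, and $\nu=\zeta\eta\lambda^{h-1}$. Then $\sigma\leq r<\omega/24$, $6\rho<\theta\leq1$, and $\beta=\zeta\nu n/N$.

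{\bf The procedure.} Perform a batch on the points that remain. If some reported core has at least $\nu n$ points, accept one such pair $(\C,T)$, remove $\C$ from the data, and repeat. Stop if there is no such core or no point remains. Call two accepted pairs $(\C,T)$ and $(\C',T')$ \emph{linked} if $T$ has a subspace of dimension greater than $(1-2\delta)d$ whose unit vectors are all within distance $3\rho$ of $T'$. This can be read off from the principal angles. Merge linked cores into clusters.

{\bf Each accepted pair represents a subspace.} Say that $(\C,T)$ \emph{represents} $l$ if $\C$ contains more than $\beta n$ points of $\X_l$. By condition iii, $\C$ contains at most $\beta n$ outliers. As $N\geq Ln$, we have $(L+1)\beta n\leq2\zeta\nu n<\nu n$. Hence every accepted pair represents some $l$.

In that case there is a subspace $W\subset S_l$ such that
\begin{equation}\label{eq:W}
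\dim W>(1-\delta)d,\qquad\dist(\vv,T)\leq\rho\|\vv\|\quad\text{for all }\vv\in W .
\end{equation}
To see this, restrict $\mI-\mP_T$ to $S_l$, and let $W$ be spanned by the right singular vectors with singular values at most $\rho$. For $\vx\in\C\cap\X_l$ and $\vv=\mP_{S_l}\vx$, we have $\rho\dist(\vv,W)\leq\dist(\vv,T)\leq r+\sigma\leq2r$. Therefore $\dist(\vx,W)\leq\sigma+\omega/2\leq\omega$. There are more than $\beta n$ such points, so condition i gives the dimension bound. Note that $\mP_T$ is injective on $W$, with $\|\mP_T\vv\|\geq\frac23\|\vv\|$.

{\bf Links are correct.} Let $(\C,T)$ represent $k$ and $(\C',T')$ represent $l$, with subspaces $W\subset S_k$ and $W'\subset S_l$ as in \eqref{eq:W}. We claim that the two pairs are linked if and only if $k=l$.

If $k=l$, then $\dim(W\cap W')>(1-2\delta)d$. Every $\vv\in W\cap W'$ satisfies $\dist(\mP_T\vv,T')\leq2\rho\|\vv\|\leq3\rho\|\mP_T\vv\|$. Thus $\mP_T(W\cap W')$ witnesses a link.

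Conversely, let $U\subset T$ witness a link. The subspaces $\mP_TW\subset T$ and $\mP_{T'}W'\subset T'$ have codimension less than $2\delta d$. Hence
\[
V=\{\vv\in W\colon\ \mP_T\vv\in U,\ \ \mP_{T'}\mP_T\vv\in\mP_{T'}W'\}
\]
has dimension greater than $(1-6\delta)d$. For a unit vector $\vv\in V$, put $\vu=\mP_T\vv$ and $\vu'=\mP_{T'}\vu$, and write $\vu'=\mP_{T'}\vv'$ with $\vv'\in W'$. Then $\|\vv'\|\leq2$, and
\[
\dist(\vv,S_l)\leq\|\vv-\vu\|+\|\vu-\vu'\|+\|\vu'-\vv'\|\leq\rho+3\rho+2\rho<\theta .
\]
If $k\neq l$, condition ii provides a subspace of $S_k$ of dimension at least $6\delta d$ whose unit vectors are at distance at least $\theta$ from $S_l$. This subspace meets $V$ nontrivially, a contradiction. The claim follows.

Applying the claim to a pair and itself shows that each accepted pair represents exactly one index. Each cluster is thus the union of all accepted cores that represent one index.

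{\bf Counting.} Suppose that at least $\zeta n$ points of some $\X_l$ remain. By Thm.~\ref{thm:main} and $N\leq\zeta g^hn$, the next batch reports a core with at least $\nu n$ points, except with probability at most $N^{-2}$. There are at most $N$ batches. So with probability at least $1-1/N$, fewer than $\zeta n$ points of each $\X_l$ remain at the end.

At most $N/(\nu n)$ cores are accepted. Those that do not represent $l$ contain in total at most $\beta n\cdot N/(\nu n)=\zeta n$ points of $\X_l$. In the same way, all accepted cores together contain at most $\zeta n$ outliers. At least $(1-2\zeta)n>0$ points of $\X_l$ therefore lie in cores that represent $l$. In particular, there are exactly $L$ clusters. \qed

\end{document}
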